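# Sharp Sampling and Noise Thresholds for Orthogonal Trace-Sum Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal trace-sum maximization (OTSM) aligns $n$ orthonormal frames from noisy pairwise measurements, each observed with probability $p$. For bounded block dimension $d$, the generalized power method (GPM) is known to converge linearly, and the semidefinite relaxation to be tight, when $p\gtrsim\log n/\sqrt n$ and $\sigma\lesssim\sqrt{np/\log n}$. We prove both conclusions, with a contraction ratio tending to zero, under the single condition
$$np\,\big(1-e^{-1/(2\sigma^2)}\big)\ge(1+\varepsilon)\log n .$$
This reaches the connectivity threshold. For $np=a\log n$ we prove a matching converse, which determines the tightness boundary in the $(a,\sigma)$ plane. We also let the dimension grow. When $d,np\gg\log n$, linear convergence and tightness hold for all $\sigma\le(1-\varepsilon)\sqrt{np/d}$, whereas above $(1+\varepsilon)\sqrt{np/d}$ no estimator correlates with the signal.

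## 1. Introduction

Multiset canonical correlation analysis, Procrustes analysis and orthogonal synchronization all lead to the problem
$$\max\ \sum_{i,j}\operatorname{tr}(O_i^\top C_{ij}O_j)\quad\text{s.t.}\quad O_i\in\mathbb R^{d_i\times r},\ O_i^\top O_i=I_r. \tag{OTSM}$$
Two methods are standard. The GPM alternates multiplication by $C$ with blockwise projection. The semidefinite relaxation (SDR) of Won et al. (2021; 2022) is
$$\max_{U\succeq0}\ \langle C,U\rangle\quad\text{s.t.}\quad U_{ii}\preceq I_{d_i},\ \operatorname{tr}U_{ii}=r. \tag{1}$$
It is *tight* if $OO^\top$ solves it for some feasible $O$. We study both methods in the model
$$C_{ij}=e_{ij}\big(G_i^\star G_j^{\star\top}+\sigma W_{ij}\big), \tag{2}$$
where $W$ is Gaussian and $e_{ij}$ is Bernoulli$(p)$.

The closest result is Theorem 3.1 of *Nearly Optimal Bounds for Orthogonal Trace-Sum Maximization* (Anonymous, n.d.). It gives tightness and convergence with ratio $1/2$ in fixed dimension, provided that $p\gtrsim\log n/\s√n$ and $\sigma\lesssim\sqrt{np/\log n}$. Thus it needs about $n^{3/2}\log n$ measurements, although about $n\log n$ suffice to connect the graph. This raises the question:

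> How many measurements do the two methods need, and how does that number depend on the noise and the dimension?

### 1.1. Main Contributions

Put $\mathcal I:=np\,(1-e^{-1/(2\sigma^2)})$, with $\mathcal I=np$ when $\sigma=0$.

C.1 **Optimal sampling.** All three conclusions of the earlier theorem hold for the same algorithm once $\mathcal I\ge(1+\varepsilon)\log n$. The contraction ratio improves to $O((1+\sigma)/\sqrt{np})$, and the Frobenius error from $(1+\sigma)/\sqrt p$ to $\sigma/\sqrt p$.

C.2 **Matching converse.** If $np=a\log n$ and $a(1-e^{-1/(2\sigma^2)})<1$, the SDR is not tight. This holds for both square and rectangular blocks.

C.3 **Optimal noise in high dimension.** If $d,np\gg\log n$, the GPM converges linearly and the SDR is tight up to the information-theoretic threshold $\sigma=\sqrt{np/d}$, including the constant.

### 1.2. Related Work

**Synchronization.** For $p=1$, Won et al. (2022) proved tightness for $\sigma\lesssim n^{1/4}$. The order $\sqrt{n/\log n}$ is due to Zhong & Boumal (2018) for phases and to Ling (2022) for orthogonal groups. Zhang & Cui (2026) treat random initialization over $O(3)$. For square blocks with missing data, Zhu et al. (2021) give conditions for linear convergence, and Gao & Zhang (2023) obtain minimax estimation errors.

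Sharp SDR thresholds are classical for binary labels, where the candidate optimum is the ground truth (Hajek et al., 2016; Bandeira, 2018). Our $\mathcal I$ is an exponent of the Hellinger type familiar from that setting (Jog & Loh, 2015). For continuous frames the optimum is not explicit, and this complicates both directions of the proof.

**Leave-One-Out Technique.** We use the auxiliary sequences of Zhong & Boumal (2018) and the eigenvector bootstrap of Abbe et al. (2020). A Lipschitz substitute for the projection was used for phases by Zhang (2022). In high dimension, a deleted vertex has an effect of order one on its own field, so bounding that effect is not enough. We compute it, following the cavity idea behind the Onsager correction (Thouless et al., 1977). The threshold in C.3 is the spectral transition of spiked matrices (Benaych-Georges & Nadakuditi, 2011). Its information-theoretic side uses the second moment method, as in Banks et al. (2018).

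**Notation.** The rank $r$ is fixed, $d=\max_id_i$ and $N=\sum_id_i$. The feasible set of (OTSM) is $\mathcal M\subset\mathbb R^{N\times r}$. We write $\|\cdot\|$ for the operator norm, $\sigma_r$ for the $r$-th singular value, and $\|X\|_\infty=\max_i\|X_i\|_F$. Implicit constants depend only on $r$ and on the parameters declared fixed. Throughout, $n$ is large.

## 2. Preliminaries

### 2.1. Algorithm

Let $\pi(H)$ be a polar factor of $H$, that is, a maximizer of $\langle H,O\rangle$ subject to $O^\top O=I_r$. It acts blockwise on stacked matrices.

**Algorithm 1 (GPM).** Compute the top $r$ eigenvectors $\widetilde G$ of $C$, scaled so that $\widetilde G^\top\widetilde G=nI_r$. Set $G^0=\pi(\widetilde G)$ and $G^{t+1}=\pi(CG^t)$.

### 2.2. Problem Setting

In (2), $G^\star\in\mathcal M$ is arbitrary. The symmetric matrices $E=(e_{ij})$ and $W$ are independent, and each has independent entries on and above the diagonal. The entries of $W$ are $N(0,1)$ off the diagonal and $N(0,2)$ on it. Distances are measured modulo rotation:
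$$d_F(X,Y)=\min_{Q\in O(r)}\|X-YQ\|_F,\qquad d_\infty(X,Y)=\min_{Q\in O(r)}\|X-YQ\|_\infty .$$
We call $X,Y$ *aligned* if $Q=I$ attains the first minimum. In that case $X^\top Y$ is symmetric positive semidefinite.

We abbreviate
$$Z=G^\star,\quad D=np,\quad L=C/D,\quad J=(e_{ij}W_{ij})/\sqrt{Dd},$$
$$k_i=\sum_{j\ne i}e_{ij},\quad s=\sigma\sqrt{d/D},\quad \rho=s+D^{-1/2}.$$
The matrices $L^{(m)},J^{(m)}$ have block row and column $m$ set to zero. The scaled top eigenvectors of $L^{(m)}$ form $\widetilde G^{(m)}$.

### 2.3. Standard Tools

Besides the Bernstein, Hanson–Wright and Gaussian concentration inequalities, we use three results.

**(T1)** (Lei & Rinaldo, 2015, Theorem 5.2.) If $D\gtrsim\log n$, then $\|E-p\mathbf 1\mathbf 1^\top\|\lesssim\sqrt D$ with probability $1-O(n^{-10})$.

**(T2)** (Bandeira & van Handel, 2016, Theorem 1.1, with Gaussian concentration.) Fix $\eta>0$. Consider a symmetric $N\times N$ matrix with independent centered Gaussian entries of variances $b_{uv}^2\le2$. With probability at least $1-N^{-10}$, its norm is at most $(2+\eta)\max_u(\sum_vb_{uv}^2)^{1/2}+O(\sqrt{\log N})$.

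**(T3)** (Davis & Kahan, 1970.) Let $Y^\top Y=nI$, and let $\Theta$ be symmetric with $\lambda_{\min}(\Theta)\ge\lambda_{r+1}(L)+\gamma$. Then $d_F(Y,\widetilde G)\le\sqrt2\,\|LY-Y\Theta\|_F/\gamma$.

Suppose that $s\le1$ and, for a fixed $c_1>0$,
$$D\ge c_1(1+\sigma^2)\log n. \tag{3}$$
Then (T1), (T2) and standard tail bounds give, with probability $1-O(n^{-10})$,
$$\max_ik_i\lesssim D,\qquad\|J\|\lesssim1,\qquad\big\|L-\tfrac1nZZ^\top-sJ\big\|+\max_i\|L_{ii}\|\lesssim D^{-1/2}. \tag{4}$$
In particular, $L$ and every $L^{(m)}$ lie within $O(\rho)$ of $ZZ^\top/n$, and every block row of $L$ has norm $O(\rho)$.

## 3. Main Results

**Theorem 3.1** (Overall). *Fix $\varepsilon>0$. There is $c=c(\varepsilon,r)>0$ with the following property. Suppose that*
$$\mathcal I\ge(1+\varepsilon)\log n\qquad\text{and}\qquad\sigma^2d\le c\,np .$$
*The second condition follows from the first if $d\le2c\log n$. Then, with probability $1-O(n^{-\varepsilon/2}+n^{-2})$:*

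1. *The GPM converges to a global maximizer $G^\infty$ of (OTSM). For all $t\ge0$,*
$$d_F(G^{t+1},G^\infty)\le q\,d_F(G^t,G^\infty),\qquad q\le\frac12,\quad q\lesssim\frac{1+\sigma\sqrt d}{\sqrt{np}} .$$
2. *The maximizer satisfies*
$$d_F(G^\infty,G^\star)\lesssim\sigma\sqrt{\frac dp},\qquad d_\infty(G^\infty,G^\star)\lesssim\frac{\sqrt{\log n}+\sigma\sqrt{d+\log n}}{\sqrt{np}} .$$
3. *The matrix $G^\infty G^{\infty\top}$ is the unique solution of (1).*

**Theorem 3.2** (Converse). *Fix $a,\sigma>0$ and $d$, and let $np=a\log n$. If $a(1-e^{-1/(2\sigma^2)})<1$, then with probability $1-o(1)$ the SDR is not tight.*

**Theorem 3.3** (High dimension). *Fix $\varepsilon\in(0,1)$. Let all $d_i$ equal $d=d(n)$, and suppose that*
$$(1+\sigma^2)\log n=o(np)\qquad\text{and}\qquad s=\sigma\sqrt{d/(np)}\le1-\varepsilon .$$
*Then, with probability $1-O(n^{-2})$, problem (1) has a unique solution $G^\infty G^{\infty\top}$ with $G^\infty\in\mathcal M$, and for all $t\ge0$,*
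$$d_F(G^{t+1},G^\infty)\le\Big(\frac{2s}{1+s^2}+o(1)\Big)d_F(G^t,G^\infty).$$
*Moreover, $d_F(G^\infty,G^\star)^2/n=2r(1-\sqrt{1-s^2})+o(1)$.*

**Proposition 3.4** (Impossibility). *Fix $\varepsilon>0$. Let all $d_i=d\to\infty$, $np\gg\log n$ and $s\ge1+\varepsilon$. If the $G_i^\star$ are independent and uniform, then every estimator $\widehat G\in\mathcal M$ has $\mathbb E\|G^{\star\top}\widehat G\|_F^2=o(n^2)$.*

*Remark* 3.5.

- As $\sigma\to0$, the boundary $\mathcal I=\log n$ becomes the connectivity threshold $np=\log n$. As $\sigma\to\infty$, it becomes $\sigma^2=np/(2\log n)$. We prove the converse for logarithmic degree only.
- If $d,np\gg\log n$, the first hypothesis of Theorem 3.3 follows from the second. The relaxation then remains tight even when the overlap $\sqrt{1-s^2}$ with the truth is an arbitrarily small constant.

### 3.1. Truncated Iteration

For $\tau>0$, let $\pi_\tau(H)$ be the Euclidean projection of $H/\tau$ onto the unit ball of the operator norm. It replaces each singular value $x$ by $\min(1,x/\tau)$. This map is $\tau^{-1}$-Lipschitz in Frobenius norm, commutes with rotations, and equals $\pi(H)$ when $\sigma_r(H)\ge\tau$.

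Put $F(X)=\pi_\tau(LX)$, applied blockwise. For $S\subset[n]$, let $F_S(X)$ be $F(X)$ with its blocks in $S$ set to zero. If $X$ vanishes on $S$, then $F_S(X)$ uses no measurement incident to $S$.

**Lemma 3.6** (Contraction and optimality). *Let $L=\lambda\Phi\Phi^\top/n+\Delta$, where $\Phi^\top\Phi=nI$, $1\le\lambda\le2$ and $\|\Delta\|\le\beta$. Let $\mathcal K(\kappa)$ consist of the $X$ with all $\|X_i\|\le1$, with $d_F(X,\Phi)\le\kappa\sqrt n$, and with at most $\kappa^2n$ non-orthonormal blocks.*

*(a) Aligned $X,Y\in\mathcal K(\kappa)$ satisfy $\|L(X-Y)\|_F\le(\beta+7\kappa)\|X-Y\|_F$.*

*Suppose further that $\beta+\gamma\le\tau\le\lambda-\gamma$ and $0<\eta\le\gamma^3/280$, and that some $X^\circ\in\mathcal M$ satisfies*
$$d_F(X^\circ,\Phi)\le\eta\sqrt n,\qquad\|LX^\circ-\lambda X^\circ\|_F\le\eta\sqrt n .$$
*Set $\kappa=20\eta/\gamma^2$ and $\mathcal B=\{X\in\mathcal K(\kappa):d_F(X,X^\circ)\le6\eta\sqrt n/\gamma\}$.*

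*(b) If $d_F(H,\lambda X^\circ)\le\eta\sqrt n$, then $\pi_\tau(H)\in\mathcal B$. If $r|S|\le\eta^2n$, then $F_S$ maps $\mathcal B$ into itself and contracts $d_F$ there with ratio $q=(\beta+7\kappa)/\tau\le1-\gamma/4$. It has a fixed point in $\mathcal B$, unique up to rotation.*

*(c) If the fixed point $X$ of $F$ has $\sigma_r((LX)_i)\ge\tau$ for all $i$, then $X\in\mathcal M$ and $XX^\top$ is the unique solution of (1).*

We apply the lemma to the sequences
$$X^0=\pi_\tau(\lambda\widetilde G),\quad X^{t+1}=F(X^t),\qquad X^{0,m}=\pi_\tau(\lambda\widetilde G^{(m)}),\quad X^{t+1,m}=\pi_\tau(L^{(m)}X^{t,m}). \tag{5}$$
The second sequence is independent of block row $m$ and follows $F_{\{m\}}$. The remaining task is to show that truncation is never active in the first sequence, so that $X^t=G^t$.

### 3.2. Sparse Observation Model

The exponent $\mathcal I$ comes from the field that the ground truth exerts on a single vertex.

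**Lemma 3.7** (One vertex). *Fix $\zeta\in(0,1)$ and assume (3). There are constants $\tau\in(0,1/2)$ and $\rho_0>0$ such that, for $\rho\le\rho_0$,*
$$\mathbb P\big(\sigma_r((LZ)_i)\le4\tau\ \text{ or }\ k_i\le4\tau D\big)\le2e^{-(1-\zeta)\mathcal I}+O(n^{-10}).$$

The fields along the iteration stay uniformly close to these fields, even at logarithmic degree.

**Proposition 3.8** (Uniform field control). *Fix $\tau\in(0,1/2)$, assume (3), and let $\rho$ be below a small enough constant. With probability $1-O(n^{-2})$, Lemma 3.6 applies with $\Phi=X^\circ=Z$, $\lambda=1$, $\gamma=\tau/2$ and $\beta,\eta\asymp\rho$. Moreover, for every $m$ and every $H\in\{\widetilde G,LX^0,LX^1,\dots\}$,*
$$\min_{Q\in O(r)}\|H_m-(LZ)_mQ\|_F\le\tau .$$

### 3.3. High-Dimensional Model

Under the hypotheses of Theorem 3.3, put $\lambda=1+s^2$. Each statement below holds with probability $1-O(n^{-10})$, with deterministic and uniform $o(1)$ terms.

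**Lemma 3.9** (Spectrum). *We have $\|J\|\le2+o(1)$ and $N^{-1}\operatorname{tr}(\lambda-sJ)^{-1}=1+o(1)$. The top $r$ eigenvalues of $L$ are $\lambda+o(1)$, and the others have modulus at most $2s+o(1)$. All singular values of $Z^\top\widetilde G/n$ are $\sqrt{1-s^2}+o(1)$. The same holds for $J^{(m)},L^{(m)},\widetilde G^{(m)}$.*

**Lemma 3.10** (One column). *Let $K$ be block column $m$ of $L$, with its diagonal block set to zero. Let $B$ and $Y$ be independent of the measurements at $m$.*

*(a) If $\|B\|\lesssim1$, then $\|BK\|\le s\|B\|_F/\sqrt N+o(1)$. If $B$ is also symmetric, then $\|K^\top BK-s^2N^{-1}(\operatorname{tr}B)I\|=o(1)$.*

*(b) If $Y_m=0$, $b=\max(1,\|Y\|_\infty)$ and $M=Z^\top Y/n$, then*
$$(K^\top Y)^\top(K^\top Y)=M^\top M+s^2Y^\top Y/n+o(b^2).$$

## 4. Conclusion

The spectrally initialized GPM and the SDR solve (OTSM) from $O(n\log n)$ measurements at any fixed noise level, and we have identified the exact constant for the SDR. In high dimension, both methods succeed up to the limit of statistical recovery. We have not determined the sharp constants when $d\asymp\log n$, or when the rank grows.

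## References

- Abbe, Fan, Wang, Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*
- Anonymous (n.d.). Nearly optimal bounds for orthogonal trace-sum maximization. ICML submission.
- Bandeira (2018). Random Laplacian matrices and convex relaxations. *Found. Comput. Math.*
- Bandeira, van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*
- Banks, Moore, Vershynin, Verzelen, Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory.*
- Benaych-Georges, Nadakuditi (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*
- Davis, Kahan (1970). The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*
- Gao, Zhang (2023). Optimal orthogonal group synchronization and rotation group synchronization. arXiv:2109.13491.
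- Hajek, Wu, Xu (2016). Achieving exact cluster recovery threshold via semidefinite programming: extensions. *IEEE Trans. Inf. Theory.*
- Jog, Loh (2015). Information-theoretic bounds for exact recovery in weighted stochastic block models using the Rényi divergence. Preprint.
- Lei, Rinaldo (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.*
- Ling (2022). Improved performance guarantees for orthogonal group synchronization via generalized power method. *SIAM J. Optim.*
- Thouless, Anderson, Palmer (1977). Solution of "Solvable model of a spin glass". *Phil. Mag.*
- Won, Zhou, Lange (2021). Orthogonal trace-sum maximization: applications, local algorithms, and global optimality. *SIAM J. Matrix Anal. Appl.*
- Won, Zhang, Zhou (2022). Orthogonal trace-sum maximization: tightness of the semidefinite relaxation and guarantee of locally optimal solutions. *SIAM J. Optim.*
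- Zhang, A. Y. (2022). Tightness of SDP and Burer–Monteiro factorization for phase synchronization in high-noise regime. Preprint.
- Zhang, W., Cui (2026). Global convergence of the randomly initialized generalized power method for O(3) synchronization under GOE noise. arXiv:2612.42054.
- Zhong, Boumal (2018). Near-optimal bounds for phase synchronization. *SIAM J. Optim.*
- Zhu, Wang, So (2021). Orthogonal group synchronization with incomplete measurements. arXiv:2112.06556.

# Appendices

## A. Proof of Lemma 3.6

**(a)** Rotate $\Phi$ so that $\|X-\Phi\|_F\le\kappa\sqrt n$. Then $\|\Phi-(X+Y)/2\|_F\le2\kappa\sqrt n$. Since $X^\top Y$ is symmetric,
$$\Phi^\top(X-Y)=\Big(\Phi-\frac{X+Y}2\Big)^\top(X-Y)+\frac12\sum_i(X_i^\top X_i-Y_i^\top Y_i).$$
At most $2\kappa^2n$ summands are nonzero, and each has Frobenius norm at most $2\|X_i-Y_i\|_F$. Hence $\|\Phi^\top(X-Y)\|_F\le(2+\sqrt2)\kappa\sqrt n\,\|X-Y\|_F$, which gives (a).

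**(b)** Put $a_0=6/\gamma$, and suppose that
$$\|H-\lambda X^\circ\|_F\le\tau(a_0-1)\eta\sqrt n. \tag{6}$$
Because $\pi_\tau(\lambda X^\circ)=X^\circ$, the point $\pi_\tau(H)$ is within $(a_0-1)\eta\sqrt n$ of $X^\circ$. A non-orthonormal block requires $\|H_i-\lambda X_i^\circ\|>\gamma$, so there are at most $144\eta^2n/\gamma^4$ such blocks. Thus $\pi_\tau(H)\in\mathcal B$, even after its blocks in $S$ are set to zero. The first claim follows because $\tau(a_0-1)\ge1$.

Let $X\in\mathcal B$ be aligned with $X^\circ$. By (a) and $7\kappa\le\gamma/2$,
$$\|LX-\lambda X^\circ\|_F\le\big((\tau-\gamma/2)a_0+1\big)\eta\sqrt n=(\tau a_0-2)\eta\sqrt n .$$
So $H=LX$ satisfies (6), and $\mathcal B$ is invariant. We also record the consequence
$$\|F_S(X)-X\|_F\le2a_0\eta\sqrt n\qquad(X\in\mathcal B). \tag{7}$$

Contraction follows from (a) and the Lipschitz bound on $\pi_\tau$. Since $\mathcal B$ is compact, there is a unique fixed orbit, say $F_S(X)=XQ$. The matrix
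$$Q^\top X^\top LX=\sum_{i\notin S}\pi_\tau((LX)_i)^\top(LX)_i$$
is symmetric positive semidefinite. Also $\|X^\top LX-\lambda nI\|\le4a_0\eta n<n$, so $X^\top LX\succ0$. Uniqueness of the polar decomposition gives $Q=I$.

**(c)** We use a certificate of the type introduced by Won et al. (2021). We have $X\in\mathcal M$ and $(LX)_i=X_i\Lambda_i$ with $\Lambda_i\succeq\tau I$. Let $B$ be block diagonal with
$$B_i=X_i\Lambda_iX_i^\top+\tau(I-X_iX_i^\top).$$
Then $(B-L)X=0$. A unit vector $y$ with $X^\top y=0$ satisfies $y^\top Ly\le\beta+2\kappa^2<\tau$. So $B-L\succeq0$, and its kernel is the column space of $X$.

For $U$ feasible in (1), Ky Fan's inequality gives
$$\langle L,U\rangle\le\langle B,U\rangle\le\sum_i\operatorname{tr}\Lambda_i=\langle L,XX^\top\rangle .$$
Equality forces $U=X\Sigma X^\top$. Feasibility then gives $\Sigma\preceq I$ and $\operatorname{tr}\Sigma=r$, so $\Sigma=I$. ∎

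## B. Proof of Lemma 3.7

Conditionally on $E$,
$$D\,Z_i^\top(LZ)_i=k_iI+\sigma\sqrt{k_i}\,\Gamma+D\,Z_i^\top L_{ii}Z_i,$$
where $\Gamma$ is a standard Gaussian $r\times r$ matrix. The variable $\xi=\|\Gamma\|-\mathbb E\|\Gamma\|$ satisfies $\mathbb Ee^{u\xi}\le e^{u^2/2}$. On the event (4),
$$\sigma_r((LZ)_i)\ge(k_i-\sigma\sqrt{k_i}\,\xi)/D-O(\rho).$$

Let $\theta=\min\{\sigma^{-2},2\log(3/\zeta)\}$. Since $\theta-\theta^2\sigma^2/2\ge\theta/2$, Markov's inequality gives
$$\mathbb P\big(k_i-\sigma\sqrt{k_i}\,\xi\le5\tau D\big)\le e^{5\tau\theta D}\,\mathbb Ee^{-\theta k_i/2}\le\exp\big(5\tau\theta D-(n-1)p(1-e^{-\theta/2})\big).$$
The same bound holds for $\mathbb P(k_i\le5\tau D)$.

Now $D(1-e^{-\theta/2})\ge(1-\zeta/3)\mathcal I$, and $\theta D\lesssim\mathcal I$ with a constant depending only on $\zeta$. For small $\tau$, the exponent is therefore at most $-(1-\zeta)\mathcal I$. Finally, choose $\rho_0$ so that the $O(\rho)$ term is below $\tau$. ∎

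## C. Proof of Proposition 3.8

By (4) and (T3), $\widetilde G$ and all $\widetilde G^{(m)}$ are within $O(\rho\sqrt n)$ of $Z$ in $d_F$. Take $\beta=\eta$ to be a large multiple of $\rho$. For small $\rho$, Lemma 3.6 applies with $q\le1/2$, and all sequences in (5) lie in $\mathcal B$.

**Step 1: A row estimate.** Let $V$ be independent of row $m$, with $V_m=0$ and $\|V\|_F\le\kappa\sqrt n$. Put
$$b=\max(1,\|V\|_\infty),\qquad x=\frac1{bD}\sum_je_{mj}\|V_j\|_F .$$
Convexity gives $\mathbb E[e^{\theta Dx}\mid V]\le\exp((e^\theta-1)\kappa D)$. Hence, for each $\theta>0$, with probability at least $1-n^{-10}$,
$$x\le\theta^{-1}\big(e^\theta\kappa+10\log n/D\big).$$

Given $E$ and $V$, the noise part of $(LV)_m$ has independent Gaussian rows with covariance at most $\sigma^2b^2xI/D$. Put $\nu=\sigma\sqrt{(d+\log n)/D}$, which is $O(1)$. With probability $1-O(n^{-10})$ we get $\|(LV)_m\|_F\lesssim b(x+\nu\sqrt x)$. The choices $\theta=\log(1/\kappa)$ and $\theta=1$ give, respectively,
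$$\|(LV)_m\|_F\le b\,\omega,\qquad\|(LV)_m\|_F\lesssim b\,(\rho+\log n/D+\nu), \tag{8}$$
where $\omega\to0$ as $\rho\to0$. The same Gaussian bound yields
$$\|(LZ)_m-(k_m/D)Z_m\|_F\lesssim\nu+\rho. \tag{9}$$

Apply (8) to each $Y\in\{\widetilde G^{(m)},X^{0,m},\dots,X^{n,m}\}$ as follows: align $Y$ with $Z$, and let $V$ be $Y-Z$ with block $m$ set to zero. Then $(LY)_m=(LZ)_m+(LV)_m+O(\rho)$. A union bound covers these $O(n^2)$ applications.

**Step 2: Initialization.** Let $\bar b=\max(1,\max_m\|\widetilde G^{(m)}\|_\infty)$. Block $m$ of $\widetilde G^{(m)}$ is zero. Hence its residual as an eigenvector matrix of $L$ is supported on block $m$. By (T3), (8) and (9),
$$\|\widetilde G_m\|_F\le d_F(\widetilde G,\widetilde G^{(m)})\lesssim\|(L\widetilde G^{(m)})_m\|_F\lesssim1+\omega\bar b .$$
Since $\|\widetilde G^{(m)}\|_\infty\le\|\widetilde G\|_\infty+d_F(\widetilde G,\widetilde G^{(m)})$, we obtain $\bar b\lesssim1+\omega\bar b$. For small $\rho$, this gives $\bar b\lesssim1$ and $d_F(\widetilde G,\widetilde G^{(m)})\lesssim1$.

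Block rows of $L$ have norm $O(\rho)$, and its top $r$ eigenvalues are $1+O(\rho)$. Therefore, up to rotation, $\widetilde G_m=(LZ)_m+O(\rho+\omega)$.

**Step 3: Iterates.** Step 2 gives $d_F(X^0,X^{0,m})\lesssim1$. Also
$$d_F(X^{t+1},X^{t+1,m})\le\tfrac12d_F(X^t,X^{t,m})+\sqrt r,$$
so $d_F(X^t,X^{t,m})\lesssim1$ for all $t$. For $t\le n$, it follows that $(LX^t)_m=(LZ)_m+O(\rho+\omega)$ up to rotation. For $t>n$, use $d_F(X^t,X^n)\lesssim2^{-n}\sqrt n$. All these errors are below $\tau$ when $\rho$ is small. ∎

## D. Proof of Theorem 3.1

Since $\mathcal I\le\min\{D,D/(2\sigma^2)\}$, condition (3) holds. Choose $\zeta$ with $(1-\zeta)(1+\varepsilon)=1+\varepsilon/2$, and take $\tau$ from Lemma 3.7. Then choose $c$ so that $\rho$ is small enough for that lemma and for Proposition 3.8.

With the stated probability, every $m$ has $\sigma_r((LZ)_m)>4\tau$ and $k_m>4\tau D$. By Proposition 3.8, truncation is never active, so $X^t=G^t$. Lemma 3.6 gives parts 1 and 3.

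For part 2, write $(LZ)_m=D^{-1}(k_m+e_{mm})Z_m+s(JZ)_m$. The map $\pi_\tau$ sends the first term to $Z_m$. Contraction therefore gives
$$d_F(G^\infty,Z)\le2\|F(Z)-Z\|_F\le2\tau^{-1}s\|JZ\|_F\lesssim\sigma\sqrt{d/p}.$$

For the blockwise bound, align $X^n$ and each $X^{n,m}$ with $Z$. Their $d_F$-distance is $O(1)$. The aligning rotation of $X$ is the polar factor of $X^\top Z/n$, which is well conditioned on $\mathcal B$. Hence $\|X^n-X^{n,m}\|_F\lesssim1$ after these alignments. The second bound in (8), together with (9), gives
$$\|F(X^n)_m-Z_m\|_F\le\tau^{-1}\|(LX^n)_m-(k_m/D)Z_m\|_F\lesssim\rho+\log n/D+\nu .$$
Since $D\ge\log n$ and $d_F(F(X^n),G^\infty)\lesssim2^{-n}\sqrt n$, part 2 follows. ∎

## E. Proof of Theorem 3.2

Put $\alpha=a(1-e^{-1/(2\sigma^2)})\in(0,1)$ and $\zeta=\alpha/30$. Take $\tau$ from Lemma 3.7. Here $\rho\asymp D^{-1/2}$, so Proposition 3.8 applies.

We first find many vertices whose incoming field is almost singular. We then show that one of them violates the optimality conditions of (1). All counting statements below hold with probability $1-o(1)$.

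**Step 1: Rare rows.** Let $A_0$ consist of the first $\lfloor n/\log^2n\rfloor$ vertices. At least half of them have no edge or loop inside $A_0$; call this subset $A_1$. Given $A_1$, the rows $(e_{ij},C_{ij})_{j\notin A_0}$ for $i\in A_1$ are independent.

Fix a unit vector $v\in\mathbb R^r$. Put $P=I-vv^\top$ and $k=\lfloor De^{-1/(2\sigma^2)}\rfloor$. Let $A$ be the set of $i\in A_1$ that satisfy
$$\mathcal W_i:\qquad k_i=k,\qquad\|(CZ)_i-kZ_iP\|_F\le D^{0.9}.$$

Define a second law $\mathbb Q$ for row $i$. Its neighbors form a uniform $k$-subset of $A_0^c$, and on these edges $C_{ij}=Z_iPZ_j^\top+\sigma W_{ij}$. Then $\mathbb Q(\mathcal W_i^c)\le e^{-\Omega(D^{0.8})}$. Stirling's formula gives $\log\mathbb P(k_i=k)=-D+k+k/(2\sigma^2)+o(D)$. So, uniformly on $\mathcal W_i$,
$$\frac{d\mathbb P}{d\mathbb Q}=\mathbb P(k_i=k)\exp\Big(\frac{v^\top Z_i^\top(CZ)_iv}{\sigma^2}-\frac k{2\sigma^2}\Big)=n^{-\alpha+o(1)}.$$
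Consequently $|A|=n^{1-\alpha+o(1)}$.

Let $\mathcal F$ record $A$ and all measurements not incident to $A$. Given $\mathcal F$, the rows in $A$ are independent. Each has density $n^{o(1)}\mathbf 1_{\mathcal W_i}$ with respect to $\mathbb Q$. Its neighbor set is exactly uniform, because the probability of $\mathcal W_i$ is the same for every $k$-subset.

**Step 2: A reference point.** Let $Y\in\mathcal B$ be the fixed point of $F_A$ aligned with $Z$. It is obtained by iterating from $Z$ with the blocks in $A$ set to zero, so we may take it to be $\mathcal F$-measurable. Define the $\mathcal F$-measurable set
$$T=A\cup\{j:e_{jj}=1\}\cup\{j\notin A:\sigma_r((LY)_j)<\tau\}.$$

By contraction, $Y$ is within $2\sqrt{r|A|}$ of the fixed point of $F$ in $d_F$. By Proposition 3.8, all but $O(|A|)$ members of the third set therefore have $\sigma_r((LZ)_j)\le4\tau$. Lemma 3.7 and Markov's inequality now give
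$$|T|\le n^{1-\alpha+2\zeta}. \tag{10}$$

Call $j\notin A$ *regular* if $\|Y_j-Z_j\|_F+\|(LY)_j-Z_j\|_F\le D^{-1/4}$. Both $Y$ and $LY$ are within $O(\rho\sqrt n)$ of $Z$. Hence only $O(nD^{-1/2})$ vertices are not regular.

**Step 3: Critical vertices.** Let $\mathcal P_jH=H-Z_j\operatorname{sym}(Z_j^\top H)$, which is the derivative of $\pi$ at $Z_j$. For $i\in A$, let $\bar d$ be the mean of $d_j$ over the neighbors of $i$. Call $i$ *critical* if the following conditions hold.

(i) All neighbors of $i$ are regular.

(ii) $\|(CY)_iv\|\le D^{-1}$.

(iii) Uniformly over bounded $u\in\mathbb R^{d_i}$ and $x,x'\in\mathbb R^{d_i\times r}$, up to errors $O(D^{-0.1})$,
$$\frac1k\sum_{j\sim i}\|C_{ji}u\|^2=\|PZ_i^\top u\|^2+\sigma^2\bar d\,\|u\|^2,$$
$$\frac1k\sum_{j\sim i}\langle C_{ji}x,\mathcal P_jC_{ji}x'\rangle=\langle\operatorname{skew}(PZ_i^\top x),\operatorname{skew}(PZ_i^\top x')\rangle+\sigma^2\Big(\bar d-\frac{r+1}2\Big)\langle x,x'\rangle .$$

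Under $\mathbb Q$, condition (i) has probability at least $(1-O(D^{-1/2}))^k=e^{-O(\sqrt D)}$. Fix a neighbor set satisfying (i). Then $(CY)_iv$ is Gaussian, with mean $O(D^{3/4})$ and covariance a multiple of the identity of order $D$. So (ii) has probability at least $e^{-O(\sqrt D)}$.

The right sides in (iii) are the $\mathbb Q$-expectations of the left sides, and the two forms have boundedly many coefficients. By Bernstein's inequality, (iii) fails with probability $e^{-\Omega(D^{0.8})}$. The same bound holds for $\mathcal W_i^c$.

Thus, given $\mathcal F$, the vertices of $A$ are critical independently, each with probability at least $n^{-o(1)}$. There are therefore at least $n^{1-\alpha-o(1)}$ critical vertices.

Put $\ell=\lfloor\alpha\log n/(5\log\log n)\rfloor$. By (4), graph balls of radius $2\ell$ have at most $n^{2\alpha/5+o(1)}$ vertices. For $i\in A$, condition on $\mathcal F$ and on the other rows in $A$. By (10) and uniformity of its neighbor set, $i$ is within distance $2\ell$ of $T\setminus\{i\}$ with probability at most $n^{-\alpha/2}$.

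By Markov's inequality, there remains a set $A_*$ of at least $n^{1-\alpha-o(1)}$ critical vertices, each at distance more than $2\ell$ from the rest of $T$. The remainder of the proof is deterministic.

**Step 4: Local form of a tight solution.** Suppose that $XX^\top$ solves (1), with $X\in\mathcal M$. Each diagonal block of $U$ ranges over the convex set $\{0\preceq U_{jj}\preceq I,\ \operatorname{tr}U_{jj}=r\}$. The block diagonal matrix with blocks $(r/d_j)I$ is positive definite, and its blocks lie in the relative interiors of these sets. So the KKT conditions hold. They give a block diagonal $B$ with
$$B-L\succeq0,\qquad(B-L)X=0, \tag{11}$$
such that $X_j$ spans a top-$r$ eigenspace of $B_j$.

It follows that $X_j^\top(LX)_j$ is symmetric and that $B_j\preceq\|(LX)_j\|I$. If $j$ has no loop, then $B_j\succeq0$, so $X_j$ is a polar factor of $(LX)_j$.

Comparing the objective values at $X$ and $Z$ gives
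$$\tfrac12d_F(X,Z)^2\le nr-\|Z^\top X\|_F^2/n\lesssim\rho\sqrt n\,d_F(X,Z).$$
Hence $d_F(X,Z)\lesssim\rho\sqrt n$. Align $X$ with $Y$ and put $V=X-Y$. For $j\notin T$, the polar factor properties give
$$\langle(LY)_j,-V_j\rangle\ge\tfrac\tau2\|V_j\|_F^2,\qquad\langle(LX)_j,V_j\rangle\ge0 .$$
Adding these inequalities yields
$$\|V_j\|_F\le2\tau^{-1}\|(LV)_j\|_F\qquad(j\notin T). \tag{12}$$

Lemma 3.6(a) gives $\|LV\|_F\lesssim\rho\|V\|_F$, so (12) implies $\|V\|_F^2\lesssim|T|$. The balls of radius $\ell$ around the vertices of $A_*$ are disjoint. By (10), on the ball around some $i\in A_*$, the squared norm of $V$ is at most $n^{3\zeta}$. Fix this $i$.

Let $b_l$ be the Frobenius norm of $V$ on the ball of radius $l$ around $i$, excluding $i$ itself. By (4), the principal submatrix of $L$ on the ball of radius $\ell$ has norm $O(\rho)$. So (12) gives $b_l\le O(\rho)(1+b_{l+1})$ for $l<\ell$. Since $O(\rho)^{\ell-2}=n^{-\alpha/10+o(1)}$ and $b_\ell\le n^{\alpha/20}$, we conclude that $b_2\lesssim\rho$.

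We have $V_i=X_i$. Hence, in Frobenius norm over the neighbors of $i$,
$$\big((LV)_j\big)_{j\sim i}=(L_{ji}X_i)_{j\sim i}+O(\rho^2)=O(\rho).$$
These neighbors are regular, so a first-order expansion of $\pi$ gives
$$(V_j)_{j\sim i}=(\mathcal P_jL_{ji}X_i)_{j\sim i}+o(\rho).$$
Therefore
$$(LX)_i=(LY)_i+\sum_{j\sim i}L_{ij}\mathcal P_jL_{ji}X_i+o(D^{-1}). \tag{13}$$

**Step 5: Contradiction.** Put $u=X_iv$. By $\mathcal W_i$, (i) and (13), we have $(LX)_i=(k/D)Z_iP+o(1)$. Since $X_i^\top(LX)_i$ is symmetric and $Pv=0$, this implies $PZ_i^\top u=o(1)$.

Use (ii), and use (iii) with $x=uv^\top$ and $x'=X_i$. Then (13) gives
$$u^\top B_iu=u^\top(LX)_iv=\frac{k\sigma^2}{D^2}\Big(\bar d-\frac{r+1}2+o(1)\Big).$$

Define $y\in\mathbb R^N$ by $y_i=u$, $y_j=L_{ji}u$ for $j\sim i$, and $y_j=0$ otherwise. By (iii),
$$\Sigma:=\sum_{j\sim i}\|y_j\|^2=\frac{k\sigma^2}{D^2}\big(\bar d+o(1)\big).$$
On the neighbors of $i$ we have $B_j\preceq(1+o(1))I$, and the submatrix of $L$ has norm $O(\rho)$. Hence
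$$y^\top(B-L)y\le u^\top B_iu-2\Sigma+(1+o(1))\Sigma=-\frac{k\sigma^2}{D^2}\Big(\frac{r+1}2+o(1)\Big)<0 .$$
This contradicts (11). ∎

## F. Proofs of Lemmas 3.9 and 3.10

*Proof of Lemma 3.9.* Condition on a graph that satisfies (T1) and has all $k_i=(1+o(1))D$. The variances in each row of $J$ sum to $1+o(1)$, and each is at most $2/(Dd)$. Thus (T2) gives $\|J\|\le2+o(1)$.

For fixed $l$, the matrix $\mathbb EJ^l$ is diagonal, by invariance under conjugation with sign matrices. In the closed-walk expansion of a diagonal entry, doubled trees contribute the $l$-th semicircle moment plus $o(1)$. The other walks contribute $O(1/(Dd))$.

By the method of moments, $\mathbb E\phi(J)=(\int\phi\,d\mu_{\rm sc})I+o(1)$ for bounded Lipschitz $\phi$, where $\mu_{\rm sc}$ is the semicircle law. For unit $x,y$, both $x^\top\phi(J)y$ and $N^{-1}\operatorname{tr}\phi(J)$ are $O((Dd)^{-1/2})$-Lipschitz in $W$. They are therefore within $o(1)$ of their means with the required probability.

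Since $\lambda-2s\ge\varepsilon^2$, we may apply this to functions that agree near $[-2,2]$ with $(\lambda-sx)^{-1}$ and $(\lambda-sx)^{-2}$. Their semicircle integrals are $1$ and $(1-s^2)^{-1}$. This proves the trace statement.

By (4), the matrix $Y=\sqrt{1-s^2}\,(\lambda-sJ)^{-1}Z$ then satisfies
$$Y^\top Y/n=I+o(1),\qquad Z^\top Y/n=\sqrt{1-s^2}\,I+o(1),\qquad\|LY-\lambda Y\|_F=o(\sqrt n).$$
Weyl's inequalities bound the moduli of all but the top $r$ eigenvalues by $2s+o(1)$. Hence the top $r$ eigenvalues are $\lambda+o(1)$, and $d_F(\widetilde G,Y)=o(\sqrt n)$. The statement for a deleted vertex is the same result on $n-1$ vertices. ∎

*Proof of Lemma 3.10.* Split $K=K_0+K_1$ into its signal and noise parts. Then $\|K_0\|\lesssim D^{-1/2}$ and $\|K_1\|\lesssim1$.

For symmetric $B$, condition on $E$. The Hanson–Wright inequality and a net of the unit sphere in $\mathbb R^d$ give
$$\Big\|K_1^\top BK_1-\frac{\sigma^2}{D^2}\sum_{j\ne m}e_{mj}\operatorname{tr}(B_{jj})I\Big\|\lesssim\frac{\sigma^2}{D^2}\Big(\sqrt{Dd(d+\log n)}+d+\log n\Big)=o(1).$$
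Bernstein's inequality for the $e_{mj}$ replaces the centering by $s^2N^{-1}\operatorname{tr}B+o(1)$. Applying this result to $B^\top B$ gives the bound on $\|BK\|$. This proves (a).

For (b), Bernstein's inequality gives
$$K_0^\top Y=Z_m(M+o(b)),\qquad\Sigma:=D^{-1}\sum_je_{mj}Y_j^\top Y_j=Y^\top Y/n+o(b^2).$$
Conditionally, $K_1^\top Y$ is distributed as $\sigma D^{-1/2}\Gamma\Sigma^{1/2}$, where $\Gamma$ is a standard Gaussian $d\times r$ matrix. Since $\sigma^2\log n=o(D)$, we have $\sigma^2D^{-1}\Gamma^\top\Gamma=s^2I+o(1)$ and $\sigma D^{-1/2}Z_m^\top\Gamma=o(1)$. Expanding the product proves (b). ∎

## G. Proof of Theorem 3.3

We use Lemmas 3.9 and 3.10 at most $O(n^3)$ times and intersect the resulting events. Errors in $N\times r$ matrices are measured in Frobenius norm.

**Step 1: Reinserting a vertex.** Fix $m$, and let $\iota$ embed $\mathbb R^d$ as block $m$. Define
$$R=(\lambda-sJ^{(m)})^{-1},\qquad\mathcal R=\iota+RK .$$
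Both have bounded norm, and block $m$ of $RK$ is zero. Lemmas 3.9 and 3.10(a) give $K^\top RK=s^2I+o(1)$ and $\|ZZ^\top RK\|/n=o(1)$. With (4), the second estimate yields $L^{(m)}RK=\lambda RK-K+o(1)$.

Let $Y_m=0$ and $h=K^\top Y$. Then
$$LY=L^{(m)}Y+\iota h,\qquad L\iota h=Kh+o(\|h\|),$$
$$LRKh=\lambda RKh-Kh+s^2\iota h+o(\|h\|).$$
Adding these identities and using $\lambda=1+s^2$ gives
$$L(Y+\mathcal Rh)=L^{(m)}Y+\lambda\mathcal Rh+o(\|h\|). \tag{14}$$

**Step 2: Spectral initialization.** Let $b=\max(1,\max_m\|\widetilde G^{(m)}\|_\infty)$, which is at most $\sqrt{nr}$. Put $h_{-1}=K^\top\widetilde G^{(m)}$. By Lemmas 3.9 and 3.10(b),
$$h_{-1}^\top h_{-1}=(1-s^2)I+s^2I+o(b^2)=I+o(b^2).$$

By (14), the matrix $Y'=\widetilde G^{(m)}+\mathcal Rh_{-1}$ has eigenvector residual $o(b)$ for $L$, with respect to the top eigenvalues of $L^{(m)}$. Applying Lemma 3.10(a) to $B=\widetilde G^{(m)}\widetilde G^{(m)\top}R/n$ shows that $Y'^\top Y'=nI+o(b\sqrt n)$. Normalizing $Y'$ therefore changes it by $o(b)$. Now (T3) gives
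$$d_F(\widetilde G,\ \widetilde G^{(m)}+\mathcal Rh_{-1})=o(b). \tag{15}$$

Block $m$ of (15), taken over all $m$, shows that $\|\widetilde G\|_\infty\le O(1)+o(b)$. The other blocks then give $b\le O(1)+o(b)$. So $b\lesssim1$, and $\widetilde G_m^\top\widetilde G_m=I+o(1)$ for every $m$.

Lemma 3.6 now applies with
$$\Phi=\widetilde G,\quad X^\circ=G^0,\quad\beta=2s+o(1),\quad\gamma=\varepsilon^2/3,\quad\tau=\lambda-\gamma,$$
and with $\eta\to0$ sufficiently slowly. We have $X^0=G^0$, and all sequences in (5) lie in $\mathcal B$.

**Step 3: The projection preserves the correction.** Let $H$ be independent of row $m$, with $H_m=0$ and $d_F(H,\lambda G^0)=o(\sqrt n)$. We claim that, for every $h$ with $h^\top h=I+o(1)$,
$$\pi_\tau(H+\lambda\mathcal Rh)=\pi_\tau(H)+\mathcal Rh+o(1). \tag{16}$$

On block $m$ this says $\pi_\tau(\lambda h)=h+o(1)$, which is clear. For $j\ne m$, put $u_j=(RKh)_j$ and $\omega_j=\min(1,\|H_j^\top H_j-\lambda^2I\|)$. Let $\Pi_j$ be the projector onto the column space of $H_j$. Then
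$$\|\pi_\tau(H_j+\lambda u_j)-\pi_\tau(H_j)-u_j\|_F\lesssim\|u_j\|_F^2+\|\Pi_ju_j\|_F+\omega_j\|u_j\|_F. \tag{17}$$

If $\omega_j$ or $\|u_j\|_F$ exceeds a small constant, (17) follows from the Lipschitz bound. Otherwise both projections are given by $A\mapsto A(A^\top A)^{-1/2}$. The two Gram matrices differ by $O(\|\Pi_ju_j\|_F+\|u_j\|_F^2)$, and $\lambda(H_j^\top H_j)^{-1/2}=I+O(\omega_j)$. This proves (17).

The squares of all three terms in (17) sum to $o(1)$. To see this, apply Lemma 3.10(a) to $B'R$ for three block diagonal choices of $B'$.

- The projector onto a single block gives $\max_j\|u_j\|_F=o(1)$. Also $\sum_j\|u_j\|_F^2\lesssim1$.
- The blocks $\Pi_j$ give $\|B'RK\|\lesssim s\sqrt{r/d}+o(1)$. This is $o(1)$ because $s/\sqrt d=\sigma/\sqrt D$.
- The blocks $\omega_jI$ give $\|B'RK\|=o(1)$, because $n^{-1}\sum_j\omega_j^2=o(1)$.

These are operator norm bounds, so (16) holds uniformly in $h$.

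**Step 4: Tracking the iteration.** For $0\le t\le n+1$, put
$$h_t=K^\top X^{t,m},\qquad\widehat X^t=X^{t,m}+\mathcal Rh_t .$$
Each $X^{t,m}$ is within $o(\sqrt n)$ of $\widetilde G$ in $d_F$. By (7), consecutive terms differ by $o(\sqrt n)$ in Frobenius norm. So do $X^{0,m}$ and $\widetilde G^{(m)}$. Lemma 3.10(b) therefore gives $h_t^\top h_t=I+o(1)$ and $h_t-h_{t-1}=o(1)$.

Apply (16) with $H=\lambda\widetilde G^{(m)}$ and use (15). Then apply it with $H=L^{(m)}X^{t,m}$ and use (14). We obtain
$$d_F(X^0,\widehat X^0)=o(1),\qquad F(\widehat X^t)=\widehat X^{t+1}+o(1)\quad(t\le n).$$

Set $\check X^0=X^0$ and $\check X^{t+1}=F(\widehat X^t)$. Since $d_F(L\widehat X^t,\lambda G^0)=o(\sqrt n)$, the argument following (6) places every $\check X^t$ in $\mathcal K(o(1))$. The map $F$ is globally $O(1)$-Lipschitz, so $d_F(\check X^{t+1},F(\check X^t))=o(1)$. Lemma 3.6(a) now yields
$$d_F(X^{t+1},\check X^{t+1})\le(1-\gamma/4)\,d_F(X^t,\check X^t)+o(1).$$
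Hence $d_F(X^t,\widehat X^t)=o(1)$, uniformly in $m$ and $t\le n$.

Block $m$ of (14) then gives
$$\sigma_r((LX^t)_m)=\sigma_r(\lambda h_t)+o(1)=\lambda+o(1)>\tau .$$
For $t>n$, the distance $d_F(X^t,X^n)$ is exponentially small, so the same estimate holds. It also holds at the fixed point.

Thus $X^t=G^t$, and Lemma 3.6(c) gives tightness and uniqueness. On these fields, $\pi$ agrees with $\pi_{\tau'}$ for some $\tau'=\lambda-o(1)$. Lemma 3.6(a) therefore gives the ratio $2s/\lambda+o(1)$.

Finally, $d_F(G^\infty,\widetilde G)=o(\sqrt n)$. The error formula follows from Lemma 3.9 and the identity $d_F(\widetilde G,Z)^2=2nr-2\|Z^\top\widetilde G\|_*$, where $\|\cdot\|_*$ is the nuclear norm. ∎

## H. Proof of Proposition 3.4

Condition on a graph whose degrees are all $(1+o(1))D$, an event of probability $1-o(1)$. Let $\mathbb E_0$ denote expectation when $C$ is pure noise. Let $\ell_Z$ be the likelihood ratio of the signal $Z$, and put $\bar\ell=\mathbb E_Z\ell_Z$.

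For two signals $Z,Z'$, set $A_i=Z_i^\top Z_i'$. There is $c_2=c_2(\varepsilon)>0$ such that
$$\mathbb E_0[\ell_Z\ell_{Z'}]=\exp\Big(\frac1{2\sigma^2}\sum_{i,j}e_{ij}\langle A_i,A_j\rangle\Big)\le\exp\Big(\frac{(1-2c_2)d}2\sum_i\|A_i\|_F^2\Big).$$

For independent uniform signals, $A_i$ is an $r\times r$ corner of a Haar orthogonal matrix. Its density is proportional to $\det(I-A^\top A)^{(d-2r-1)/2}$ on $\|A\|\le1$. The density is therefore at most $O(d^{r^2/2})e^{-(d-2r-1)\|A\|_F^2/2}$, and so $\mathbb Ee^{(1-c_2)d\|A_i\|_F^2/2}\lesssim1$.

Fix $\delta>0$ and let $\mathcal A=\{\|Z^\top Z'\|_F\ge\delta n\}$. On $\mathcal A$ we have $\sum_i\|A_i\|_F^2\ge\delta^2n$. Hence
$$\xi_n:=\mathbb E_{Z,Z'}\big[\mathbf 1_{\mathcal A}\,\mathbb E_0(\ell_Z\ell_{Z'})\big]\le e^{O(n)-c_2\delta^2nd/2}\to0 .$$

Two independent posterior samples fall in $\mathcal A$ with probability
$$\mathbb E_0\big[\bar\ell^{-1}\,\mathbb E_{Z,Z'}(\ell_Z\ell_{Z'}\mathbf 1_{\mathcal A})\big].$$
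Splitting according to whether $\bar\ell\le\sqrt{\xi_n}$ bounds this by $2\sqrt{\xi_n}$. Since $\delta$ is arbitrary, it follows that $\mathbb E\|\mathbb E[ZZ^\top\mid C]\|_F^2=o(n^2)$. Finally, $\|\widehat G\widehat G^\top\|_F=n\sqrt r$, so Cauchy–Schwarz gives
$$\mathbb E\|Z^\top\widehat G\|_F^2=\mathbb E\big\langle\mathbb E[ZZ^\top\mid C],\widehat G\widehat G^\top\big\rangle=o(n^2).\qquad∎$$
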